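\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=red]{hyperref}

\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\IT}{\mathrm{IT}}
\newcommand{\Loss}{\mathcal L}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Next}{Next}
\DeclareMathOperator{\idle}{idle}
\DeclareMathOperator{\act}{act}

\title{Index-and-Trial Sampling Is $28$-Competitive\\ for Bandits with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
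\noindent
We study Bayesian bandits in which the learner pays a setup cost whenever it
moves to a different arm, a problem for which no index policy is optimal
\cite{BS94}.  We give a simple randomized policy whose regret, switching costs
included, is at most $28$ times that of the Bayes-optimal policy.
The guarantee holds for every product prior with integrable means, every
discount factor, and arbitrary positive arm-dependent setup costs.  It extends
to fixed horizons at the price of a factor $e$.
We also show that no constant factor is achieved by the usual class of index
rules, which includes the standard heuristic of \cite{AT96}.
\end{abstract}

\section{Introduction}

In a Bayesian bandit problem, a learner plays one arm per round and gradually
learns the unknown mean rewards of the arms.  If the arms are independent and
rewards are geometrically discounted, it is optimal to play an arm of largest
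Gittins index \cite{Git79}.  This conclusion depends on changes of arm being
free.  Changing jobs, retooling a machine, and deploying a different model all
have a price, and \cite{BS94} proved that no index policy remains optimal once
this price is charged.  The optimal policy is then described by a dynamic
program whose size is exponential in the number of arms.  The standard
substitute is the heuristic of \cite{AT96}, which lowers the indices of idle
arms to account for the cost of reaching them.  To our knowledge, it has
remained open whether this heuristic, or any tractable policy, has regret
within a constant factor of the optimum for every prior.

In this paper we answer both questions.  We describe a randomized policy whose
expected regret plus switching cost is at most $28$ times the optimum, with no
additive term.  The constant does not depend on the number of arms, their
priors, the form of their feedback, the setup costs, or the discount factor.
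For finite-state arms, each decision takes polynomial time.  The policy
sometimes follows the index of \cite{AT96}.  At other times it samples an arm
from an explicit posterior-based distribution and stays there until the regret
incurred is comparable to the setup cost.  Some departure from the index is
needed: we prove that the heuristic of \cite{AT96}, and every index rule of the
same form, has an unbounded ratio already for two arms.

The proof shows that each visit to an arm lowers the optimal remaining regret
by a constant fraction of the visit's cost, on average over our random choice
of visit.  To see why, suppose that the optimal policy would eventually go to
the same arm.  If its stay is shorter than ours, our observations spare it the
setup cost.  If its stay is longer, they spare it the regret of our plays.  The
difficulty is that the optimal policy may arrive only after learning from other
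arms that this regret is negligible.  Our sampling distribution is designed to
catch an arm at which it arrives earlier than that.

\paragraph{Related work.}
The Bayesian problem with switching costs is surveyed in \cite{Jun04}.
\cite{AT96} partially characterizes optimal policies, \cite{BV01} recovers
index optimality when fresh copies of each arm are always available, and
\cite{NM08} gives a fast algorithm for the indices of \cite{AT96} together with
a numerical study.  The closest approximation guarantees are those of
\cite{GM09,GM13}, which obtain a constant fraction of the optimal \emph{reward}
under a budget on metric switching costs.  Their switching costs are more
general than ours, but losing a constant fraction of the reward permits regret
linear in the horizon.  Other work gives asymptotically efficient block
policies \cite{AHT88}, and minimax rates for stochastic \cite{CDS13,SX19} and
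adversarial \cite{DDKP14,Gan26} rewards.  Those results do not compare with the
best policy for a given prior and horizon.

Without switching costs, \cite{SV26} proves that Thompson sampling is
$2$-competitive for the number of suboptimal plays.  We use two techniques from
that paper: a one-step comparison with the optimal value, obtained by
simulating a competing policy on stored observations, and the replacement of
unobserved arms by independent copies.  Lemma~\ref{lem:index} is a version of
the fair-charge argument for the Gittins theorem \cite{Web92}.  Randomizing in
inverse proportion to cost is familiar from memoryless online algorithms
\cite{RS94}, and one component of our sampling distribution is a weighted form
of top-two sampling \cite{Rus20}.

\section{Model and results}

The arms are independent and change only when played.  We place no restriction
on how the observations of an arm depend on its mean.

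\subsection{Independent arms with setup costs}

\paragraph{Means and observation sequences.}

There are $K\ge2$ arms.  Arm $j$ is described by
\[
        Z_j=(\mu_j,O_{j,1},O_{j,2},\ldots),
\]
where $\mu_j$ is its unknown mean reward and $O_{j,l}$, an element of a
standard Borel space, is seen on its $l$-th play.  A law $\Pi$ of
$Z=(Z_1,\ldots,Z_K)$ is \emph{admissible} if the $Z_j$ are independent and
every $\mu_j$ is integrable.  After any history, the conditional law of the
means and the unread observations is almost surely admissible again; we
renumber the unread observations starting from one.  We write
$\mu^\star=\max_j\mu_j$, and $I^\star$ for the smallest $j$ attaining this
maximum.

\paragraph{Interaction and regret.}

Each arm has a known setup cost $c_j>0$.  A policy $\pi$ selects the arm $A_t$
of round $t$ as a measurable function of the history and of independent
randomness.  Initially no arm is set up, which we express by $A_0=0$.  For a
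discount factor $\gamma\in(0,1)$, we define
\[
        R^\pi(\Pi)=\E_\Pi^\pi\!\left[\sum_{t\ge1}\gamma^{t-1}
        \Big(\mu^\star-\mu_{A_t}+c_{A_t}\1_{\{A_t\ne A_{t-1}\}}\Big)\right],
        \qquad
        R^\star(\Pi)=\inf_\pi R^\pi(\Pi).
\]
Minimizing $R^\pi$ is the same as maximizing discounted reward net of setup
costs.  The infimum may be restricted to deterministic policies.  It is finite,
and it is measurable in $\Pi$ because it is the limit of the finite-horizon
Bellman iterates.  We put $h=1/(1-\gamma)$.

\subsection{The index-and-trial policy}

A \emph{run} $(j,\beta)$ plays arm $j$ for $\beta$ consecutive rounds, where
$\beta\in\{0,1,\ldots,\infty\}$ is a possibly randomized stopping time for the
observations of that arm.  Its cost is
\[
        \Cost(j,\beta)=c_j+\E\sum_{l=1}^{\beta}\gamma^{l-1}(\mu^\star-\mu_j).
\]
Our policy is a sequence of runs of two kinds.  All quantities in this
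subsection are computed under the posterior $\Pi$ at the start of the run.

\paragraph{The index run.}

The switching index of \cite{AT96} is
\begin{equation}
        \sigma_j=\sup_{\tau\ge1}
        \frac{\E\big[\sum_{l=1}^{\tau}\gamma^{l-1}\mu_j\big]-c_j}
             {\E\big[\sum_{l=1}^{\tau}\gamma^{l-1}\big]},
        \label{eq:index}
\end{equation}
where $\tau$ ranges over possibly infinite stopping times for the observations
of arm $j$.  This is the Gittins index of the arm with its first reward lowered
by $c_j$.  In particular, the supremum is attained by stopping at the first
time $l\ge1$ at which the ordinary Gittins index is at most $\sigma_j$
\cite{Git79,AT96}.  Let $i$ maximize $\sigma_i$, and let $\tau$ be its
maximizing stopping time.  The \emph{index run} is $(i,\tau)$, and we write
$D=\Cost(i,\tau)$.

\paragraph{Trial runs.}

The posterior regret of the $l$-th play in a run on arm $j$ is
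\[
        \rho_{j,l}=\E[\mu^\star-\mu_j\mid O_{j,1},\ldots,O_{j,l-1}].
\]
The \emph{trial run} $(j,\beta_j)$ stops just before its $l$-th play with
probability $\rho_{j,l}/(2c_j+\rho_{j,l})$, if it has not stopped already.  It
may therefore be empty.  With $\theta_{j,0}=1$, we have
\[
        \theta_{j,l}:=\Pp(\beta_j\ge l\mid Z)
        =\prod_{s=1}^l\frac{2c_j}{2c_j+\rho_{j,s}}.
\]
Since $\theta_{j,l}\rho_{j,l}=2c_j(\theta_{j,l-1}-\theta_{j,l})$, every
realization satisfies
\begin{equation}
        2c_j\theta_{j,r}+\sum_{l=1}^r\theta_{j,l}\rho_{j,l}=2c_j
        \qquad\text{for all }r\ge0.
        \label{eq:telescope}
\end{equation}
The weight $\theta_{j,l}$ is determined by the first $l-1$ observations of arm
$j$, so \eqref{eq:telescope} gives
\begin{equation}
        \Cost(j,\beta_j)
        =c_j+\E\sum_{l\ge1}\gamma^{l-1}\theta_{j,l}\rho_{j,l}\le3c_j.
        \label{eq:trial-cost}
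\end{equation}

\paragraph{Choosing the next run.}

Take the smallest median of each $\mu_j$.  Let $m$ be the largest of these $K$
numbers, and let $a$ be an arm attaining it.  Then
\begin{equation}
        \Pp(\mu_a\ge m)\ge\tfrac12,
        \qquad
        \Pp(\mu_j\le m)\ge\tfrac12\quad\text{for every }j.
        \label{eq:median}
\end{equation}
We attribute the regret of the trial run on $a$ to the arms that cause it by
setting
\[
        \kappa_j=\frac1{2c_a}\,
        \E\!\left[\1_{\{I^\star=j\}}(\mu^\star-\mu_a)
        \sum_{l\ge1}\gamma^{l-1}\theta_{a,l}\right].
\]
By \eqref{eq:trial-cost}, $\sum_j\kappa_j\le1$.  We also define
\[
        w_j=\E\big[(\mu^\star-m)_+\1_{\{I^\star=j\}}\big],
        \qquad
        W=\sum_jw_j,
        \qquad
        u_j=\frac{w_j(W-w_j)}{\sum_kw_k(W-w_k)}.
\]
Thus $u$ is the law of the first of two independent draws from $w/W$,
conditioned on their being different.  If at most one $w_j$ is positive, we
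instead let $u$ be a point mass at an arm maximizing $w_j$.  Finally, let
\begin{equation}
        x_j=\1_{\{j=a\}}+2\big(\1_{\{j=i\}}+\kappa_j+2u_j\big),
        \qquad\text{so that}\qquad
        \sum_jx_j\le9.
        \label{eq:weights}
\end{equation}

The \emph{index-and-trial policy} $\IT$ gives weight $1/D$ to the index run and
weight $x_j/c_j$ to the trial run on each arm $j$.  It draws one of these $K+1$
runs with probability proportional to its weight, executes it, and repeats from
the new posterior.  Ties in the choices above go to the smallest arm.  An empty
run leaves the posterior unchanged and the index run is never empty, so almost
surely the policy specifies a play in every round.

\subsection{Main theorems}

\begin{theorem}\label{thm:main}
For every admissible prior $\Pi$, all setup costs $c_1,\ldots,c_K>0$, and every
$\gamma\in(0,1)$,
\[
        R^{\IT}(\Pi)\le28\,R^\star(\Pi).
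\]
\end{theorem}

We do not claim that $28$ is sharp.  Our second result shows that comparing
indices computed arm by arm cannot give any constant.  Suppose all setup costs
equal $c$.  An \emph{index rule} assigns two real numbers
$\idle(X)\le\act(X)$ to each single-arm posterior $X$; these may depend
arbitrarily on $\gamma$ and $c$.  The rule starts at an arm of largest idle
index.  It leaves the current arm exactly when the idle index of another arm
strictly exceeds the active index $\act$ of the current one, and then moves to
an arm of largest idle index.  Remaining ties go to the smallest arm.  The
heuristic of \cite{AT96} takes $\idle$ to be \eqref{eq:index} and $\act$ to be
the Gittins index.

\begin{theorem}\label{thm:index}
For every $B\ge1$, there are $\gamma\in(0,1)$, $c>0$, and a finite family of
admissible two-armed priors with means in $\{0,1\}$, such that every index rule
$\pi$ has $R^\pi(\Pi)>B\,R^\star(\Pi)$ for some $\Pi$ in the family.
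\end{theorem}

\subsection{Examples}

\paragraph{Stochastic bandits.}
Let each arm have a random reward distribution with mean $\mu_j$, and let its
observations be conditionally IID samples from it.  Theorem~\ref{thm:main}
covers Bernoulli, Gaussian, and nonparametric models of this kind, with a
different prior on each arm if desired.

\paragraph{Finite-state arms.}
Suppose the posterior of each arm is determined by the state of an observed
finite Markov chain, and the law of $\mu_j$ in each state is given and has
finite support.  The priors in Theorem~\ref{thm:index} are of this type.  Here
$\sigma_j$ is a Gittins index for a chain with one additional state.  The
quantities $w_j$ and $\rho_{j,l}$ are sums of products of single-arm
distribution functions, and each $\kappa_j$ is obtained from a linear system on
the states of arm $a$.  Empty runs can be skipped by multiplying the weight of
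trial $j$ by $\theta_{j,1}$ and making its first play unconditionally.  Each
round of $\IT$ therefore takes a number of arithmetic operations polynomial in
the total size of the single-arm descriptions.

\subsection{Fixed horizons and a free first setup}

Let $R_n^\pi(\Pi)$ be the undiscounted expected regret plus setup cost over $n$
rounds, and let $R_n^\star(\Pi)$ be its infimum over policies.

\begin{corollary}\label{cor:finite}
For $n\ge2$, the policy $\IT$ with $\gamma=1-1/n$ satisfies
$R_n^{\IT}(\Pi)\le28e\,R_n^\star(\Pi)$.
\end{corollary}

\begin{proof}
Since $\gamma^{n-1}\ge1/e$, we have $R_n^{\IT}\le eR^{\IT}$.  It remains to
show $R^\star\le R_n^\star$.  Consider an $n$-round policy with actions
$A_1,\ldots,A_n$.  Draw an independent $F\in\{1,\ldots,n\}$ with
$\Pp(F\ge t)=\gamma^{1-t}(n-t+1)/n$; this expression equals one at $t=1$ and is
nonincreasing.  Now play $A_{t\wedge F}$ in every round $t\ge1$, which adds no
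setups.  If $N$ is independent with $\Pp(N\ge t)=\gamma^{t-1}$, then
$N\wedge F$ is uniform on $\{1,\ldots,n\}$.  Hence
\[
        \E\sum_{t\ge1}\gamma^{t-1}(\mu^\star-\mu_{A_{t\wedge F}})
        =n\,\E[\mu^\star-\mu_{A_{N\wedge F}}]
        =\E\sum_{t=1}^n(\mu^\star-\mu_{A_t}).\qedhere
\]
\end{proof}

When all setup costs equal $c$, it is common to make the first one free.  The
objective is then $\bar R^\pi=R^\pi-c$, whose optimum $\bar R^\star$ may be
much smaller than $c$.  The guarantee remains purely multiplicative, as we show
in Section~\ref{sec:free}.

\begin{corollary}\label{cor:free}
Suppose all setup costs equal $c$.  Let $\pi'$ make a trial run on an arm $j$
minimizing $\E\gamma^{\beta_j}$ and then follow $\IT$.  Then
$\bar R^{\pi'}(\Pi)\le58\,\bar R^\star(\Pi)$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}

We use $R^\star$ as a potential.  Proposition~\ref{prop:one-step} bounds its
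decrease over a single run, and the theorem follows by summing over runs.  To
prove the proposition, we bound the decrease for each kind of run in terms of
the order in which a competing policy first visits the arms.  We then check
that these bounds add up to at least one for every order.

\subsection{The one-run bound}

Fix an admissible $\Pi$.  Let $\Pi^{j,\beta}$ be the posterior after the run
$(j,\beta)$, and define
\[
        \Next(j,\beta)=\E\big[\gamma^\beta R^\star(\Pi^{j,\beta})\big],
\]
where the integrand is zero if $\beta=\infty$.  Recall that $R^\star$ refers to
a learner with no arm set up.

\begin{proposition}\label{prop:one-step}
For every admissible $\Pi$,
\begin{equation}
        \frac{R^\star(\Pi)-\Next(i,\tau)}{D}
        +\sum_j\frac{x_j}{c_j}\big(R^\star(\Pi)-\Next(j,\beta_j)\big)\ge1.
        \label{eq:one-step}
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Proposition~\ref{prop:one-step}]
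By \eqref{eq:trial-cost} and \eqref{eq:weights},
\[
        \frac{\Cost(i,\tau)}{D}+\sum_j\frac{x_j}{c_j}\Cost(j,\beta_j)
        \le1+3\cdot9=28.
\]
We compare this with \eqref{eq:one-step} and divide by the total weight.  If
$p_r$ is the probability that $\IT$ selects the run $r$, the result is
\begin{equation}
        \sum_rp_r\Cost(r)\le28\Big(R^\star(\Pi)-\sum_rp_r\Next(r)\Big).
        \label{eq:drift}
\end{equation}
Let $t_s$ be the number of rounds in the first $s$ runs, and let $\Pi_s$ be the
posterior after them.  We charge a setup cost for every run, which can only
overstate what $\IT$ pays.  Applying \eqref{eq:drift} at $\Pi_s$ bounds the
expected discounted cost of run $s+1$ by
\[
        28\,\E\big[\gamma^{t_s}R^\star(\Pi_s)
        -\gamma^{t_{s+1}}R^\star(\Pi_{s+1})\big],
\]
where terms following an infinite run are zero.  These bounds telescope.  Since
$R^\star\ge0$ and the runs cover every round, we obtain
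$R^{\IT}(\Pi)\le28R^\star(\Pi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one-step}}

Fix a deterministic policy $\pi$, and write
\[
        G(j,\beta)=R^\pi(\Pi)-\Next(j,\beta).
\]
The runs and their weights do not depend on $\pi$.  Taking the infimum over
$\pi$ will therefore give \eqref{eq:one-step} once we show
\begin{equation}
        \frac{G(i,\tau)}{D}+\sum_j\frac{x_j}{c_j}G(j,\beta_j)
        \stackrel{?}{\ge}1.
        \label{eq:goal}
\end{equation}

\paragraph{Simulating the competing policy.}

We represent discounting by giving each arm a clock.  Let $U_1,\ldots,U_K$ be
independent of each other and of everything else, with
\begin{equation}
        \Pp(U_j\ge l)=h\,\Pp(U_j=l)=\gamma^{l-1},\qquad l\ge1.
        \label{eq:clock}
\end{equation}
The game ends as soon as some arm $j$ has been played $U_j$ times, and we call
that arm $S$.  Given $Z$, each round is the last with probability $1-\gamma$.
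The length of the game is thus geometric and independent of $Z$, so
$R^\pi(\Pi)=\E\Loss$, where
\[
        \Loss=h(\mu^\star-\mu_S)
        +(\text{setup costs paid by $\pi$ during the game})\ge0.
\]

A \emph{stay} is a maximal sequence of consecutive plays of one arm.  Let $T_j$
be the first round of the game in which $\pi$ plays $j$, with $T_j=\infty$ if
there is none.  When $T_j<\infty$, let $\xi_j$ be the length of the first stay
on $j$, cut off at the end of the game.  We also set
\[
        V_j=\{k:T_k<T_j\}.
\]
We evaluate $\pi$ and the run $(j,\beta)$ on the same $Z$ and the same clocks.

\begin{lemma}\label{lem:simulation}
For every run $(j,\beta)$,
\[
        G(j,\beta)\ge\E\big[\Loss\,\1_{\{U_j\le\beta\}}\big]
        +c_j\,\Pp(T_j<\infty,\ \xi_j\le\beta<U_j).
\]
In particular, $G(j,\beta)\ge0$.
\end{lemma}

\begin{proof}
Given $Z$ and $\beta$, the event $U_j>\beta$ has probability $\gamma^\beta$.
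Conditionally on this event and on the transcript of the run, the remaining arm
data have law $\Pi^{j,\beta}$.  The remaining clocks $U_j-\beta$ and
$(U_k)_{k\ne j}$ are again independent, with law \eqref{eq:clock}, and are
independent of those data.

From this posterior, consider the policy that simulates $\pi$ from its first
round.  It answers the first $\beta$ requests for arm $j$ with the observations
stored during the run, without playing, and it carries out all other requests.
Its plays are those of $\pi$ with up to $\beta$ initial plays of $j$ deleted,
and its game ends at the same arm $S$.

Map each stay of the new sequence to the stay of $\pi$ containing its first
play.  This map is injective and preserves the arm, so the deletion does not
increase the setup costs.  If $T_j<\infty$ and $\xi_j\le\beta$, an entire stay
on $j$ is deleted and the setup costs fall by at least $c_j$.  Therefore
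\[
        \Next(j,\beta)\le
        \E\Big[\1_{\{U_j>\beta\}}
        \big(\Loss-c_j\1_{\{T_j<\infty,\ \xi_j\le\beta\}}\big)\Big].
\]
Subtracting this from $R^\pi(\Pi)=\E\Loss$ proves the lemma.
\end{proof}

\paragraph{The index run.}

The index run handles the possibility that $\pi$ never visits $i$.

\begin{lemma}\label{lem:index}
$G(i,\tau)\ge D\,\Pp(T_i=\infty)$.
\end{lemma}

\begin{proof}
Put $\lambda=\sigma_i=\max_j\sigma_j$ and $\mathcal E=\{U_i\le\tau\}$.  By
\eqref{eq:index} and \eqref{eq:clock}, every arm $j$ and every stopping time
$\nu\ge1$ for its observations satisfy
\begin{equation}
        h\,\E\big[(\mu_j-\lambda)\1_{\{U_j\le\nu\}}\big]\le c_j,
        \label{eq:fair}
\end{equation}
with equality for $(j,\nu)=(i,\tau)$.

Fix $j$ and condition on $(Z_k,U_k)_{k\ne j}$.  This determines $T_j$.  If
$T_j<\infty$, let $\nu$ be the total number of plays that $\pi$ would give to
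$j$ if the clock $U_j$ were ignored.  Then $\nu\ge1$ is a stopping time for the
observations of $j$, and $S=j$ exactly when $U_j\le\nu$.  For $j\ne i$ the
conditioning also determines $\mathcal E$, so \eqref{eq:fair} gives
\[
        h\,\E\big[(\mu_j-\lambda)\1_{\{S=j\}}\1_{\mathcal E}\big]
        \le c_j\,\Pp(\{T_j<\infty\}\cap\mathcal E).
\]
For $j=i$, we apply \eqref{eq:fair} to $\nu\wedge\tau$ and obtain
\[
        h\,\E\big[(\mu_i-\lambda)\1_{\{S=i\}}\1_{\mathcal E}\big]
        \le c_i\,\Pp(T_i<\infty).
\]
Every visited arm is set up at least once, so
\[
        \Loss\ge h(\mu^\star-\lambda)-h(\mu_S-\lambda)
        +\sum_{j\ne i}c_j\1_{\{T_j<\infty\}}.
\]
Lemma~\ref{lem:simulation} and the last three displays yield
\[
        G(i,\tau)\ge\E[\Loss\,\1_{\mathcal E}]
        \ge h\,\E\big[(\mu^\star-\lambda)\1_{\mathcal E}\big]
        -c_i\,\Pp(T_i<\infty).
\]
By the equality case of \eqref{eq:fair}, the first term on the right is
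$h\,\E[(\mu^\star-\mu_i)\1_{\mathcal E}]+c_i=D$.  Since $c_i\le D$, the lemma
follows.
\end{proof}

\paragraph{Trial runs and unvisited arms.}

For a set $V$ of arms, write $\kappa(V)=\sum_{k\in V}\kappa_k$.  For
$j\notin V$, let
\[
        f_j(V)=\frac{\sum_{k\notin V\cup\{j\}}w_k}{W-w_j}\in[0,1],
\]
with $f_j(V)=1$ if $W=w_j$.  Thus $f_j(V_j)$ is the fraction of the weight of
the other arms that is still unvisited when $\pi$ reaches $j$.

\begin{lemma}\label{lem:trial}
The trial runs satisfy
\begin{align}
        G(a,\beta_a)
        &\ge c_a\,\E\big[\1_{\{T_a<\infty\}}(1-\kappa(V_a))\big],
        \label{eq:trial-a}\\
        G(j,\beta_j)
        &\ge\frac{c_j}{2}\,\E\big[\1_{\{T_j<T_a\}}f_j(V_j)\big]
        \qquad\text{for every }j.
        \label{eq:trial-j}
\end{align}
\end{lemma}

\begin{proof}
Fix $j$, and abbreviate $c=c_j$, $\theta_l=\theta_{j,l}$, and
$\rho_l=\rho_{j,l}$.  On $\{T_j<\infty\}$ we have $\Loss\ge c$.  If also
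$\xi_j=U_j$, then $S=j$ and $\Loss\ge c+h(\mu^\star-\mu_j)$.
Lemma~\ref{lem:simulation} therefore implies
\begin{equation}
        G(j,\beta_j)\ge\E\Big[\1_{\{T_j<\infty\}}\Big(
        c\,\1_{\{\xi_j\le\beta_j\}}
        +h(\mu^\star-\mu_j)\1_{\{\xi_j=U_j\le\beta_j\}}\Big)\Big].
        \label{eq:trial-start}
\end{equation}

Fix a set $V\not\ni j$.  The event $\{T_j<\infty,\ V_j=V\}$ is determined by
$(Z_k,U_k)_{k\in V}$, and on this event so is the history before round $T_j$.
Condition on values of these variables for which the event occurs.  The arms
outside $V$ and their clocks keep their original independent laws.  Moreover,
$\xi_j=\nu\wedge U_j$ for a stopping time $\nu\ge1$ for the observations of arm
$j$, which the conditioning fixes.  Set
\[
        \xi=\nu\wedge U_j,
        \qquad
        \Theta=\sum_{l=1}^{\xi}\theta_l,
        \qquad
        \Delta=\max_{k\notin V}\mu_k-\mu_j,
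\]
and note that $0\le\Delta\le\mu^\star-\mu_j$.  We average over the
randomization of $\beta_j$ and use \eqref{eq:clock}.  The conditional
expectation of the integrand in \eqref{eq:trial-start} is then at least
\begin{equation}
        \Phi:=\E\big[c\,\theta_\xi
        +h\Delta\,\theta_{U_j}\1_{\{U_j\le\nu\}}\big]
        =\E[c\,\theta_\xi+\Theta\Delta].
        \label{eq:Phi}
\end{equation}

With $V$ and the stopping rule $\nu$ held fixed, \eqref{eq:Phi} involves only
arms outside $V$.  We may thus evaluate it on a fresh draw of \emph{all} the
arms from $\Pi$, and expectations in the rest of the proof refer to this draw.
Since $\theta_l\1_{\{l\le\xi\}}$ is determined by $U_j$ and the first $l-1$
observations of $j$, every integrable function $Y$ of $Z$ satisfies
\begin{equation}
        \E\sum_{l=1}^{\xi}\theta_l\,\E[Y\mid O_{j,1},\ldots,O_{j,l-1}]
        =\E[\Theta Y].
        \label{eq:predictable}
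\end{equation}

First let $j=a$.  By \eqref{eq:telescope} and \eqref{eq:predictable},
$\E[2c\,\theta_\xi+\Theta(\mu^\star-\mu_a)]=2c$.  We have
$\Delta=\mu^\star-\mu_a$ whenever $I^\star\notin V$, so
\[
        2\Phi\ge\E[2c\,\theta_\xi+\Theta\Delta]
        \ge2c-\E\big[\Theta(\mu^\star-\mu_a)\1_{\{I^\star\in V\}}\big]
        \ge2c\,(1-\kappa(V)).
\]
The last step uses $\Theta\le\sum_{l=1}^{U_a}\theta_l$, \eqref{eq:clock}, and
the definition of $\kappa$.  Averaging over the conditioning proves
\eqref{eq:trial-a}.

For \eqref{eq:trial-j}, it suffices to show
$\Phi\ge cf/2$, where $f=f_j(V)$, whenever $a\notin V\cup\{j\}$.  Define
\[
        M=\max_{k\notin V\cup\{j\}}\mu_k,
        \qquad
        M'=\max_{k\ne j}\mu_k,
        \qquad
        g=\E(M'-m)_+.
\]
Both maxima are independent of $(Z_j,U_j)$.  On $\{\mu_j\le m<M'\}$ we have
$I^\star\ne j$ and $\mu^\star=M'$, so \eqref{eq:median} gives $W-w_j\ge g/2$.
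Since also $M\ge\mu_a$,
\[
        \Pp(M\ge m)\ge\frac12,
        \qquad
        \E(M-m)_+\ge\sum_{k\notin V\cup\{j\}}w_k=f\,(W-w_j)\ge\frac{fg}2.
\]
Splitting $\Delta$ at the level $m$ gives
\[
        \Delta=(M-\mu_j)_+
        \ge(m-\mu_j)_+\1_{\{M\ge m\}}+(M-m)_+\1_{\{\mu_j\le m\}}.
\]
We substitute this into \eqref{eq:Phi} and use independence and $f\le1$ to get
\begin{equation}
        \Phi\ge\frac f2\,\E\Big[2c\,\theta_\xi+\Theta(m-\mu_j)_+
        +g\,\Theta\1_{\{\mu_j\le m\}}\Big].
        \label{eq:Phi-lower}
\end{equation}
In the other direction, $\mu^\star-\mu_j\le(m-\mu_j)_++(M'-m)_+$.  Hence
$\rho_l\le b_l+g$, where
$b_l=\E[(m-\mu_j)_+\mid O_{j,1},\ldots,O_{j,l-1}]$.  Multiplying
\eqref{eq:telescope} at $r=\xi$ by $\1_{\{\mu_j\le m\}}$, we find
\[
        2c\,\1_{\{\mu_j\le m\}}
        \le2c\,\theta_\xi+\sum_{l=1}^{\xi}\theta_lb_l
        +g\,\Theta\1_{\{\mu_j\le m\}}.
\]
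By \eqref{eq:median} and \eqref{eq:predictable}, the expectation in
\eqref{eq:Phi-lower} is therefore at least $c$.  Thus $\Phi\ge cf/2$, as
required.
\end{proof}

\paragraph{Summing over the order of first visits.}

By \eqref{eq:weights} and Lemmas~\ref{lem:index} and~\ref{lem:trial}, the
left-hand side of \eqref{eq:goal} is at least $\E\Psi$, where
\[
        \Psi=\1_{\{T_i=\infty\}}+\1_{\{T_a<\infty\}}(1-\kappa(V_a))
        +\sum_{j\in V_a}\big(\1_{\{j=i\}}+\kappa_j+2u_j\big)f_j(V_j).
\]
All terms here are nonnegative.  The following deterministic fact completes the
proof of Proposition~\ref{prop:one-step}.

\begin{lemma}\label{lem:order}
$\Psi\ge1$ for every realization of $(T_1,\ldots,T_K)$.
\end{lemma}

\begin{proof}
Write $V=V_a$, $f_j=f_j(V_j)$, and $P=2\sum_{j\in V}u_jf_j$.  We first show
that
\begin{equation}
        f_j\stackrel{?}{\ge}1-P\qquad\text{for every }j\in V.
        \label{eq:pair}
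\end{equation}
The arms of $V$ are visited at distinct finite times, before every arm outside
$V$.  Let $Q=\sum_{j<k}w_jw_k$.

Suppose $Q=0$, so that $u$ is a point mass at an arm $b$ with $w_b=W$.  If
$b\in V$, then $f_b=1$ and $P=2$.  If $b\notin V$, then $f_j=1$ for every
$j\in V$.  Either way \eqref{eq:pair} holds.

Now suppose $Q>0$.  For $j\in V$,
\[
        2u_jf_j=\frac1Q\sum_{k:\,T_k>T_j}w_jw_k.
\]
Summing over $j\in V$ counts each unordered pair that meets $V$ exactly once.
Thus $1-P=Q'/Q$, where $Q'$ is the sum of $w_jw_k$ over the unordered pairs
outside $V$.  If $Q'=0$, there is nothing to prove.  Otherwise let
$y=\sum_{k\notin V}w_k$.  Then $Q'\le y^2$ and $Q\ge Q'+y(W-y)$, so every
$j\in V$ satisfies
\[
        1-P\le\frac{Q'}{Q'+y(W-y)}\le\frac yW\le f_j.
\]
This proves \eqref{eq:pair}.

There are now three cases.  If $T_i=\infty$, the first term of $\Psi$ is one.
If $i\in V$, then $\Psi\ge f_i+P\ge1$.  In the remaining case
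$T_a\le T_i<\infty$, and $\kappa(V)\le1$ gives
\[
        \Psi\ge1-\kappa(V)+\kappa(V)(1-P)+P=1+P\,(1-\kappa(V))\ge1.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}\label{sec:free}

Let $q_k=\E\gamma^{\beta_k}=\Pp(\beta_k<U_k)$.  By \eqref{eq:telescope}, the
expected discounted regret of the trial run on $k$, without its setup cost, is
\[
        \E\sum_{l=1}^{U_k}\theta_{k,l}\rho_{k,l}
        =2c\,(1-\E\theta_{k,U_k})=2cq_k.
\]
Fix a deterministic policy $\pi$, and let $k$ be its first arm.  Splitting the
sum at $\xi_k$ and using \eqref{eq:telescope} again gives
\[
        2cq_k\le\E\sum_{l=1}^{\xi_k}\rho_{k,l}+2c\,\Pp(\xi_k<U_k)
        \le2\bar R^\pi.
\]
Indeed, the first term is the discounted regret of $\pi$ during its first stay,
and $c\,\Pp(\xi_k<U_k)$ is the discounted cost of its first switch.  The arm
$j$ chosen by $\pi'$ therefore has $cq_j\le\bar R^\pi$.  Since $\Loss\ge c$,
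Lemma~\ref{lem:simulation} implies
\[
        \Next(j,\beta_j)\le\E\big[\Loss\,\1_{\{U_j>\beta_j\}}\big]
        \le\bar R^\pi+cq_j\le2\bar R^\pi.
\]
Applying Theorem~\ref{thm:main} after the first run gives
$\bar R^{\pi'}\le2cq_j+28\Next(j,\beta_j)\le58\bar R^\pi$.  It remains to take
the infimum over $\pi$.\qed

\section{Proof of Theorem~\ref{thm:index}}

We construct an arm whose successive plays have rapidly decreasing chances of
revealing good news.  Pairing it with suitable slow arms forces its index to
fall repeatedly.  Two copies of it then keep interrupting each other, although
two setups would suffice.

\paragraph{The arms.}

We may assume that $B$ is an integer.  Set
\[
        N=32B,\qquad L=N^2,\qquad d=6LN^L,\qquad \gamma=2^{-1/(2d)},
\]
so that each of the first $2d$ rounds has discount weight at least $1/2$.  For
$1\le k\le L$, set
\[
        p_k=\frac{N^{1-k}}{2d},\qquad y_k=\frac{dp_k}{N},\qquad c=2Lp_1.
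\]
Then $3c=y_L\le y_k\le1/2$.

A play of the arm $X_k$ reveals, with probability $p_k$, that its mean is one.
Otherwise the arm becomes $X_{k+1}$, where $X_{L+1}$ is known to have mean
zero.  The probability that $X_k$ has mean one lies between $p_k$ and
$2p_k\le1/4$.  The arm $Y_k$ has mean one with probability $y_k$ and mean zero
otherwise.  Its first $d-1$ plays reveal nothing, and its $d$-th play reveals
its mean.

The family consists of the independent pairs $(X_k,Y_k)$ for $1\le k\le L-N$,
together with a pair of independent copies of $X_1$.  Suppose that some index
rule has ratio at most $B$ on all of them.

\paragraph{The index must fall.}

We claim that for each $k\le L-N$ there is a $k'$ with
\begin{equation}
        k<k'\le k+N,
        \qquad
        \idle(X_{k'})\le\act(X_{k'})<\idle(X_k).
        \label{eq:fall}
\end{equation}
On the pair $(X_k,Y_k)$, consider playing the first arm once, the second arm
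$d$ times, and then the first arm forever, except that we stay on any arm found
to have mean one.  The first round has expected regret at most $y_k$.  Each of
the next $d$ has expected regret at most $2p_{k+1}$, and later rounds have
none.  Hence
\[
        R^\star\le3c+y_k+2dp_{k+1}\le4y_k,
\]
and the index rule has cost at most $4By_k$.

No information arrives during the first $d-1$ plays of $Y_k$.  If the rule
played $Y_k$ in all of the first $d$ rounds, its cost would be at least
$\frac12dp_k(1-y_k)\ge Ny_k/4=8By_k$.  It must therefore begin playing $X_k$
after a deterministic number $s<d$ of plays of $Y_k$.  Let $Y'$ be the
posterior of the second arm at that moment.  Then $\idle(Y')\le\idle(X_k)$.
For $s=0$ this follows from the choice of the first arm, and for $s>0$ it
follows from $\idle(Y')\le\act(Y')<\idle(X_k)$.

Suppose that $\act(X_{k'})\ge\idle(Y')$ for all $k<k'\le k+N$.  With
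probability at least $y_k/2$, the first arm has mean zero and the second has
mean one.  On this event the rule plays the first arm in rounds
$s+1,\ldots,s+N$, all of which are at most $2d$.  Its cost is again at least
$Ny_k/4=8By_k$, a contradiction.  This proves \eqref{eq:fall}.

\paragraph{Two copies interrupt each other.}

Now consider two copies of $X_1$.  We can play the first copy $L$ times, stay
there if its mean is one, and otherwise move permanently to the second.  Thus
$R^\star\le2c+2Lp_1=3c$.

We follow the index rule on the event that both means are zero, which has
probability at least $1/2$.  At the start of a stay, let $X_k$ be the state of
the idle copy, and let $z$ be the larger of the subscripts of the two states.
Suppose $z\le L-N$.  Iterating \eqref{eq:fall} from $k$ until the subscript
first exceeds $z$ produces $k''\in(z,z+N]$ with $\act(X_{k''})<\idle(X_k)$.
The stay therefore ends no later than when the active copy reaches $X_{k''}$,
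and $z$ increases by at most $N$.

Initially $z=1$, and $L=N^2$, so this argument applies to each of the first
$N-1$ stays.  The rule consequently pays $N$ setup costs within the first
$2L\le2d$ rounds.  Its expected discounted cost is at least
$Nc/4=8Bc>B\,R^\star$.  This contradiction proves the theorem.\qed

\begingroup
\small
\raggedright
\endgroup

\end{document}
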